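# Learning the power-law exponent from a count-min sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric (BNP) versions of the count-min sketch (CMS) need the power-law exponent σ of the data stream. The likelihood of the sketch is intractable, so σ has been fixed at 1/2 or fitted without guarantees. We determine how accurately σ can be learned from the sketch alone, under normalized generalized Gamma and Pitman–Yor priors. For any fixed number N of hash functions, and any growing number J of buckets that is small relative to the number of distinct tokens, the exact likelihood is locally asymptotically normal with an explicit information J·I_N(σ). A simple regression on the counters comes arbitrarily close to the resulting efficiency bound, and the posterior of σ is asymptotically Gaussian. We also prove that I_N(σ) is of order (log 2N)^{1+σ}. The usual product likelihood, which treats the rows as independent, counts information linearly in N.

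## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) stores a stream of m tokens in N rows of J counters, with one hash function per row. What can be recovered from the counters depends on the shape of the stream, and in applications such as natural language this shape is typically a power law. The Bayesian nonparametric (BNP) approach of Cai et al. (2018) encodes it in a prior. Since the stream is discarded, the parameters of that prior must be learned from the sketch.

Dolera et al. (2021) brought power laws into this approach through the normalized inverse Gaussian process (NIGP), the case σ = 1/2 of the normalized generalized Gamma process (NGGP). They fixed σ because only then did they have a workable likelihood for a row, and they multiplied this likelihood over the rows. They left adaptation to σ as an open problem. Dolera et al. (2023) fitted a Pitman–Yor process (PYP) by simulation. Beraha et al. (2024, 2025) used approximate likelihoods or a stored portion of the raw stream, and the second of these papers points out that the rows are dependent. From the raw stream, σ can be estimated at rate m^{−σ/2} (Franssen and van der Vaart, 2022). For the sketch, we know of no convergence rate and no lower bound.

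We solve this estimation problem under both the NGGP and the PYP. We identify the Gaussian limit of the exact likelihood of all NJ counters, and we give explicit estimators whose variances decrease to the optimal one. The result allows m to be arbitrarily large relative to J, so it also shows that decoding the exact integer relations between rows cannot improve the asymptotic error. We then quantify the value of hash functions. Information grows linearly in J, but only as (log N)^{1+σ} in N.

Section 2 sets out the model, Section 3 states the results and Section 4 discusses their scope. Proofs are in the appendices.

## 2 A BNP model for the CMS

Let X_{1:m} be a random sample from a discrete distribution P. The prior on P is an NGGP or a PYP with diffuse base measure, mass parameter α > 0 and exponent σ ∈ (0,1). Write (a)_{(n)} for the ascending factorial, and M_x for the number of distinct symbols with frequency x. The profile **M** = (M_x)_{x≥1} has distribution (Pitman, 2006; Lijoi et al., 2007)

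$$\Pr[\mathbf M=(m_x)]=m!\,V_{m,k}\prod_{x\ge1}\Big(\frac{(1-\sigma)_{(x-1)}}{x!}\Big)^{m_x}\frac1{m_x!},\tag{1}$$

where ∑ x m_x = m and k = ∑ m_x. For the NGGP and the PYP, respectively,

$$V_{m,k}=\frac{\alpha^k2^{m-k}e^{\alpha/2\sigma}}{\Gamma(m)}\int_0^\infty\frac{z^{m-1}e^{-\frac{\alpha}{2\sigma}(1+2z)^\sigma}}{(1+2z)^{m-k\sigma}}dz,\qquad V_{m,k}=\frac{\prod_{i=1}^{k-1}(\alpha+i\sigma)}{(\alpha+1)_{(m-1)}}.$$

As in Dolera et al. (2021), hashing is perfectly random: in each row, every distinct symbol receives an independent uniform bucket. The counter C_{n,j} is the total frequency in bucket j of row n. We observe only **C** = (**C**_1, …, **C**_N), and write Pr_σ for its law.

The rows are independent given **M**, but not marginally. For instance, their largest counters come from the same symbols. The likelihood is therefore a sum over all integer partitions of m,

$$\Pr\nolimits_\sigma[\mathbf C=\mathbf c]=\sum_{\mathbf m}\Pr[\mathbf M=\mathbf m]\prod_{n=1}^N\Pr[\mathbf C_n=\mathbf c_n\mid\mathbf M=\mathbf m].$$

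We study it in the regime

$$N,\ \alpha\ \text{fixed},\qquad J\to\infty,\qquad m/J^{1/\sigma}\to\infty.\tag{2}$$

The number of distinct symbols is of order m^σ, so the last condition says that symbols far outnumber counters.

## 3 Learning the power-law exponent from the CMS

### 3.1 A Poisson representation of the priors

For θ = (σ, log b), let P_θ be the model in which the M_x are independent Poisson variables with means Jρ_θ(x), where

$$\rho_\theta(x)=b^\sigma\,\frac{\sigma(1-\sigma)_{(x-1)}}{x!}.$$

The stream length S = ∑ xM_x is now random. The counters within a row are i.i.d., with

$$\mathbb E\,z^{C_{n,j}}=\exp\{-b^\sigma(1-z)^\sigma\}.\tag{3}$$

Equivalently, a counter is Poisson with mean bW, where E e^{−tW} = exp(−t^σ). We write f for the density of W and ρ(dx) = σx^{−1−σ}dx/Γ(1−σ) for its Lévy measure.

The next proposition is a form of the usual latent-variable representation of these priors (James et al., 2009). See Appendix A.

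**Proposition 1.** *Under either prior, Pr_σ is a mixture of the laws P_θ(· | S = m), with b = m/(J^{1/σ}U) and U a positive random variable. If m → ∞ and the exponent tends to σ, then U converges in total variation to an absolutely continuous law determined by the prior at (α, σ).*

### 3.2 An explicit estimator

By (3), log(−log E z^{C_{n,j}}) is an affine function of log(1−z) with slope σ. Define

$$\hat G(z)=\frac1{NJ}\sum_{n,j}z^{C_{n,j}},\qquad R_t=\log\big(-\log\hat G(1-t/\hat b)\big),$$

where b̂ solves Ĝ(1 − 1/b̂) = 1/e. The fluctuations of R_t are governed by the kernel

$$\Gamma_N(s,t)=\gamma(s,t)+\frac{e^{\gamma(s,t)}-1-\gamma(s,t)}N,\qquad\gamma(s,t)=s^\sigma+t^\sigma-(s+t)^\sigma.\tag{4}$$

The first term comes from the profile, which all rows share. The second comes from hashing. For an integer q ≥ 2, set

$$\frac1{I_{N,q}(\sigma)}=\min\Big\{\sum_{s,t=1}^qa_sa_t\frac{\Gamma_N(s,t)}{(st)^\sigma}\ :\ \sum_{t=1}^qa_t=0,\ \sum_{t=1}^qa_t\log t=1\Big\},\tag{5}$$

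and let a(σ) be the minimizer. With the pilot estimate σ̃ = R_2/log 2, our estimator is the generalized least squares slope

$$\hat\sigma_q=\sum_{t=1}^qa_t(\tilde\sigma)R_t.$$

We set σ̂_q = 1/2 when these expressions are undefined. The estimator does not involve α or the choice between the two priors. Regression on an empirical transform is classical for independent data (Koutrouvelis, 1980; Feuerverger and McDunnough, 1981). Here the weights also account for the dependence between rows. See Appendix B.

**Proposition 2.** *Assume (2), fix t ∈ ℝ and put σ_J = σ + t/√J. Under Pr_{σ_J},*

$$\sqrt J(\hat\sigma_q-\sigma_J)\Rightarrow\mathcal N\big(0,1/I_{N,q}(\sigma)\big).$$

For σ = 1/2 and q = 2, the limiting variance is approximately 0.073 + 0.047/N.

### 3.3 The likelihood of the whole sketch

The estimators σ̂_q use only the pooled histogram of the counters. Our main theorem shows that, asymptotically, nothing else in the sketch is informative about σ. Let

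$$I_N(\sigma)=\lim_{q\to\infty}I_{N,q}(\sigma),$$

which is an increasing limit.

**Theorem 3.** *Assume (2), under either prior. Then 0 < I_N(σ) < ∞, and there are statistics Δ_J ⇒ 𝒩(0, I_N(σ)) such that, under Pr_σ and for every t ∈ ℝ,*

$$\log\frac{\Pr_{\sigma+t/\sqrt J}[\mathbf C]}{\Pr_\sigma[\mathbf C]}=t\Delta_J-\frac{t^2}2I_N(\sigma)+o_P(1).$$

*Moreover, √J(σ̂_q − σ) − Δ_J/I_N(σ) tends to zero in probability as J → ∞ and then q → ∞.*

By the local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8), every estimator σ̂ based on the sketch satisfies

$$\lim_{A\to\infty}\liminf_{J\to\infty}\sup_{|\sigma'-\sigma|\le A/\sqrt J}J\,\mathbb E_{\sigma'}(\hat\sigma-\sigma')^2\ge\frac1{I_N(\sigma)},$$

even if α is known. Theorem 3 also describes the exact posterior of σ.

**Corollary 4.** *Give σ a continuous prior density on [σ_−, σ_+] ⊂ (0,1), and assume (2) for σ_−. Under the joint law of (σ, **C**), the total variation distance between the posterior of the exponent and*

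$$\mathcal N\Big(\sigma+\frac{\Delta_J}{\sqrt J\,I_N(\sigma)},\ \frac1{J\,I_N(\sigma)}\Big)$$

*tends to zero in probability.*

The difficulty is that the rows share a profile carrying information of order m^σ, which is much larger than J. The proof first sets aside the high-frequency symbols, which carry little information. It then shows that a row depends on the remaining profile, up to a small error, through only finitely many linear statistics. See Appendices C and D.

### 3.4 The value of additional hash functions

The product likelihood of Cai et al. (2018) and Dolera et al. (2021) treats the rows as N independent sketches. Such sketches would carry information N·I_1(σ) per column. The true growth is much slower. See Appendix E.

**Theorem 5.** *For every σ ∈ (0,1) there are constants 0 < c_σ ≤ c'_σ < ∞ such that, for all N ≥ 1,*

$$c_\sigma(\log2N)^{1+\sigma}\le I_N(\sigma)\le c'_\sigma(\log2N)^{1+\sigma}.$$

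Assuming independent rows thus overstates the information by a factor of order N/(log 2N)^{1+σ}. Also, Γ_N − Γ_1/N = (1 − 1/N)γ is positive semidefinite, so I_N ≤ N·I_1. For a fixed number of counters, a single row is asymptotically best for learning σ.

The exponent 1 + σ has an informal explanation. In (4), hashing noise is small while t^σ is below a multiple of log N. Evaluating Ĝ in that range gives information of order log N. The noise there is exponentially small, however, so analytic extrapolation reaches values of t that are log N times larger. This contributes the further factor (log N)^σ.

## 4 Discussion

An explicit finite-dimensional distribution is not needed to fit a power-law prior to a CMS, so this consideration does not force σ = 1/2. The exponent can be learned at rate J^{−1/2} with a known optimal constant. By contrast, α cannot be estimated consistently even from the raw stream, because for fixed σ the laws of the ranked probabilities are mutually absolutely continuous (Pitman, 2003).

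Our results assume perfect hashing and a stream generated by one of the two priors. Theorem 5 concerns the constant obtained by letting J → ∞ with N fixed. We do not treat N growing with J. We also leave open whether I_N(σ)/(log N)^{1+σ} converges.

## Appendix A. The stream length, and proof of Proposition 1

*Proof of Proposition 1.* Put λ = Jb^σ. Under P_θ, a profile with k symbols has probability e^{−λ}(σλ)^k times the product in (1). We claim that

$$m!V_{m,k}=\int_0^\infty e^{-\lambda}(\sigma\lambda)^k\,w(\lambda)\frac{d\lambda}{\sigma\lambda}.$$

For the NGGP, put β = α/(2σ) and substitute λ = β(1+2z)^σ. For the PYP, use the Gamma integral. These give, respectively,

$$w(\lambda)=me^\beta\big(1-(\beta/\lambda)^{1/\sigma}\big)^{m-1}\mathbf 1_{\lambda>\beta},\qquad w(\lambda)=\frac{m!\,\lambda^{\alpha/\sigma}}{\Gamma(\alpha/\sigma+1)(\alpha+1)_{(m-1)}}.$$

This proves the mixture representation. The variable U = mλ^{−1/σ} has density w(λ)P_θ[S = m]/u at u.

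Since S is Poisson with mean λ^{1/σ}W,

$$mP_\theta[S=m]=u\,\mathbb Ef(uG_{m+1}/m)\to uf(u),\tag{6}$$

where G_{m+1} is a standard Gamma variable of shape m+1. Here we use that f is jointly continuous in its argument and σ, and bounded locally uniformly in σ. The density of U therefore converges pointwise to

$$e^{\beta-\beta^{1/\sigma}u}f(u)\qquad\text{or}\qquad\frac{\Gamma(\alpha+1)}{\Gamma(\alpha/\sigma+1)}u^{-\alpha}f(u).$$

Both integrate to one, and Scheffé's lemma applies. ∎

**Conventions.** From now on θ_0 = (σ, log b), with b = b_J → ∞, and θ_1 = θ_0 + h/√J for a fixed h = (h_1, h_2). We write P_0, P_1 for the two models and ∂ for the derivative in direction h. We have

$$\rho_\theta(x)\asymp x^{-1}(b/x)^\sigma,\qquad|\partial\log\rho_\theta(x)|\lesssim1+|\log(x/b)|,\qquad|\partial^2\log\rho_\theta(x)|\lesssim1.\tag{7}$$

These and later estimates hold uniformly on the segment [θ_0, θ_1], with σ replaced by the first coordinate of θ. Unless stated otherwise, implicit constants and constants c > 0 do not depend on J or b.

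The affinity of two laws is Aff(p, p') = ∫√(pp'). It multiplies over independent components and cannot decrease under a Markov kernel.

**Lemma 6.** *Let B = J^{1/σ}b and suppose m/B → u ∈ (0,∞). Call a symbol heavy if its frequency exceeds B/log J. There is a Markov kernel, common to i = 0, 1, that alters O(log J) counters and maps the P_i-law of the sketch of the non-heavy symbols to within o(1) of P_i(· | S = m) in total variation.*

*Proof.* Let S' and S'' be the total non-heavy and heavy frequencies. By (7), E S' ≲ B(log J)^{σ−1}. Hence S' = o_P(B) and S''/B ⇒ W.

The compound Poisson recursion reads

$$lP_i[S''=l]=\sum_{x>B/\log J}Jx\rho_{\theta_i}(x)P_i[S''=l-x].$$

For integers l with l/B → u, weak convergence and Fatou's lemma give

$$\liminf lP_i[S''=l]\ge\int_0^uxf(u-x)\rho(dx)=uf(u).$$

Conditioning on S = m multiplies the law of the non-heavy symbols by the density P_i[S'' = m − S']/P_i[S = m]. By (6), this density is at least 1 − o_P(1). It has mean one, so it tends to one in L¹.

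The kernel adds heavy symbols drawn from P_0 conditionally on S'' = m − S', and does nothing if that event is impossible. It adds O(log J) symbols. Their frequencies satisfy log(ρ_{θ_1}(x)/ρ_{θ_0}(x)) = O(log J/√J). The conditional laws of the heavy symbols under P_0 and P_1 therefore differ by O(log²J/√J). ∎

## Appendix B. Linear statistics, and proof of Proposition 2

For L ∈ [1,∞], the *L-truncated model* keeps the symbols of frequency at most Lb. Let W_L be the sum of the points at most L of a Poisson process with intensity ρ, so that W_∞ = W. In the truncated model, C_{1,1}/b ⇒ W_L.

Let 𝒞 be the space of bounded functions on [0,∞) with two bounded continuous derivatives. For v ∈ 𝒞, define

$$D_Lv(x)=\mathbb E[v(W_L+x)-v(W_L)]\,\mathbf 1_{x\le L},\qquad\mathcal M_L(v)=\int s_h\,D_Lv\,d\rho,$$

$$\mathcal V_L(v)=\frac1N\operatorname{Var}v(W_L)+\Big(1-\frac1N\Big)\int(D_Lv)^2d\rho.$$

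Here s_h(x) is the derivative of log(σb^σx^{−1−σ}/Γ(1−σ)) in direction h, at b = 1. For v_t(w) = exp(t^σ − tw), direct calculation gives

$$D_\infty v_t(x)=e^{-tx}-1,\qquad\mathcal M_\infty(v_t)=-t^\sigma(h_1\log t+\sigma h_2).\tag{8}$$

The bilinear form associated with 𝒱_∞ takes the value Γ_N(s,t) at (v_s, v_t).

**Lemma 7.** *In the L-truncated model, if v_J → v in 𝒞, then under P_i*

$$\frac1{N\sqrt J}\sum_{n,j}\big[v_J(C_{n,j}/b)-\mathbb E_iv_J(C_{1,1}/b)\big]\Rightarrow\mathcal N(0,\mathcal V_L(v)).$$

*Also, √J(E_1 − E_0)v(C_{1,1}/b) → ℳ_L(v).*

*Proof.* Write d_x(C) = v_J((C+x)/b) − v_J(C/b) and ω(x) = min(1, x/b). Then |d_x| ≲ ω(x) and ∑ρ_θ(x)ω(x) ≲ 1. The last assertion follows from (7) and

$$\partial\,\mathbb Ev_J(C/b)=\sum_{x\le Lb}\partial\rho_\theta(x)\,\mathbb Ed_x(C).$$

Counters in one row are independent. Two counters C, C' in different rows share a fraction 1/J of their Poisson intensity. With the marginals held fixed, the derivative of their transformed covariance with respect to this fraction is ∑ρ_θ(x)E[d_x(C)d_x(C')]. The shared part is o_P(b), so

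$$J\operatorname{Cov}\big(v_J(C/b),v_J(C'/b)\big)\to\int(D_Lv)^2d\rho.$$

This gives the limiting variance. We may assume it is positive.

For normality we use Theorem 1.1 of Last et al. (2016). Let F be a standardized functional of a Poisson process, whose first and second add-one differences have deterministic bounds d(p) and d(p,p'). The theorem bounds the Wasserstein distance from F to 𝒩(0,1) by a constant times

$$\Big[\int d(p_1)d(p_2)d(p_1,p_3)d(p_2,p_3)\Big]^{1/2}+\Big[\int d(p_1,p_3)^2d(p_2,p_3)^2\Big]^{1/2}+\int d(p)^3,$$

with integrals taken against the intensity.

Our points are frequencies marked with N buckets. The first difference is O(J^{−1/2}ω(x)). The second is O(J^{−1/2}ω(x)ω(x')), and it vanishes unless the two symbols share a bucket, which has probability at most N/J. Each of the three terms is O(J^{−1/2}). ∎

*Proof of Proposition 2.* First work under P_1, with θ_1 = (σ_J, log b_1). Consider

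$$Z_J(t)=\sqrt J\big(\hat G(1-t/b_1)-\exp(-t^{\sigma_J})\big),\qquad t\in[1/2,2q].$$

This process is centered, by (3). Lemma 7 gives its finite-dimensional limits. Independence within rows gives E Z_J'(t)² ≲ 1, so it is tight in the uniform norm.

Monotonicity of Ĝ implies b̂/b_1 → 1 in probability. Therefore

$$R_t=\sigma_J\log t+\sigma_J\log(b_1/\hat b)-J^{-1/2}t^{-\sigma}e^{t^\sigma}Z_J(t)+o_P(J^{-1/2}).$$

In particular, σ̃ is consistent. The matrix in (5) is positive definite, since 𝒱_∞(v) ≥ Var v(W)/N, so a(·) is continuous. The constraints in (5) remove the intercept and give the stated limit.

Altering O_P(log J) counters changes Ĝ by o_P(J^{−1/2}) uniformly on [0,1]. Lemma 6 thus transfers the limit to P_1(· | S = m), for each fixed value of U. Proposition 1 and dominated convergence finish the proof. ∎

## Appendix C. Shifts of a counter, and a variational formula

**Lemma 8.** *Let y ≥ 2 be an integer and Λ ≥ 1. Let λ be a measure on {1,…,y} with λ(x) ≲ Λy^σx^{−1−σ} for x ≤ y, and with the matching lower bound for x < y. Let C be the sum of the points of a Poisson process with intensity λ, with mass function g, mean μ and variance τ². Put r_x = g(C−x)/g(C). For fixed p ≥ 2 and A ≥ 1, and integers 0 ≤ x, x' ≤ Ay,*

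$$\|r_x-r_{x'}\|_p\lesssim\Lambda^{-1/2}|x-x'|/y,\tag{9}$$

$$\big\|r_y-1-y(C-\mu)/\tau^2\big\|_2^2\lesssim\Lambda^{-4/3}.\tag{10}$$

*Proof. Step 1: for Λ ≤ 2, every moment of r_x is bounded.* Take any transformation of the point configuration that increases its sum by x. Then r_x is the conditional expectation, given C, of the likelihood ratio of that transformation.

Suppose y ≥ 8 and 1 ≤ x ≤ y/4. Increase by x one copy of the largest point not exceeding y/2. If there is none, insert a point at x.

In the resulting configuration, let ζ be the second largest point not exceeding y/2, counted with multiplicity, and put ζ = 1 if there is none. Let H count the points above y/2. A point at z can be the moved point only if z − x ≥ ζ. There are at most H+1 such points, and each contributes at most λ(z−x)/λ(z) ≲ (y/ζ)² to the likelihood ratio. An insertion contributes 1/λ(x) ≲ y, and is possible only if ζ = 1.

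The ratio is thus O((H+1)(y/ζ)²). Its moments are bounded, because H is Poisson with bounded mean and Pr[ζ < εy] ≲ exp(−cε^{−σ}).

For y < 8, inserting a point at 1 bounds the moments of r_1. In both cases, larger shifts follow from finitely many applications of the Cauchy–Schwarz bound

$$\mathbb Er_{x+x'}^p\le(\mathbb Er_x^{2p-1})^{1/2}(\mathbb Er_{x'}^{2p})^{1/2}.$$

*Step 2: (9) for Λ ≤ 2.* For an integer a ≥ 1, let

$$F_a(g)=\sum_z\frac{|g(z-a)-g(z)|^{2p}}{(g(z-a)+g(z))^{2p-1}}.$$

This functional is convex, translation invariant and at most 2. In particular, convolution cannot increase it.

For i ≥ 2 with 2^{i+1} ≤ y, let β_i be the mass function proportional to ((z−2^i)(2^{i+1}−z))_+^{2p}. Its (2p)-th root has Lipschitz constant O(2^{−i−i/(2p)}), which gives F_a(β_i) ≲ (a/2^i)^{2p}.

We have λ ≥ c∑_i(y/2^i)^σβ_i. Split the Poisson process accordingly, and condition on the largest i whose component is nonempty. This yields

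$$F_a(g)\lesssim\sum_ie^{-c(y/2^i)^\sigma}(a/2^i)^{2p}+e^{-cy^\sigma}\lesssim(a/y)^{2p}.$$

By Cauchy–Schwarz,

$$\mathbb E|r_x-r_{x'}|^p\le F_{|x-x'|}(g)^{1/2}\big(\mathbb E(r_x+r_{x'})^{2p-1}\big)^{1/2},$$

and Step 1 gives (9).

*Step 3: general Λ.* Write C as a sum of ⌊Λ⌋ i.i.d. variables covered by Step 2. Then r_x − r_{x'} is the conditional expectation of the average of the corresponding differences for the summands. These differences are centered, so the Marcinkiewicz–Zygmund inequality gives the factor Λ^{−1/2}.

*Step 4: (10).* Let e be the variable in (10). Since τ² ≍ Λy², (9) and the fourth moment of C give ‖e‖_4 ≲ Λ^{−1/2}.

Put ∇g(z) = g(z−1) − g(z). Applying (9) to each of the two convolution halves of g gives

$$\|\nabla g\|_{\ell^1}^2+\|\nabla^2g\|_{\ell^1}\lesssim(\Lambda y^2)^{-1}.\tag{11}$$

We also have

$$\|g(\cdot-x)-g-x\nabla g\|_{\ell^1}\le x^2\|\nabla^2g\|_{\ell^1},\qquad(z-\mu)g(z)=\sum_xx\lambda(x)\,[g(z-x)-g(z)].$$

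The first-order terms in eg cancel, leaving ‖e‖_1 ≤ 2y²‖∇²g‖_{ℓ¹} ≲ Λ^{−1}. Finally, ‖e‖_2² ≤ ‖e‖_1^{2/3}‖e‖_4^{4/3}. ∎

**Regularity of one row.** Fix 0 < δ ≤ 1 ≤ L < ∞ and a partition of (δ,L] into d intervals. In the L-truncated model, call a symbol *small* if its frequency x is at most δb. Assign every other symbol to one of d *classes*, according to x/b. For one bucket, let C be its counter and κ ∈ ℕ_0^d its vector of class counts.

If p is the mass function of C or of (C,κ), then

$$\|\partial p/p\|_4+\|\partial^2p/p\|_2\lesssim1.\tag{12}$$

Indeed, the total of the small symbols has score ∑∂ρ_θ(x)(r_x − 1), which is bounded in L⁴ by (7) and (9). Its second-derivative ratio has two terms. One is the same sum with ∂²ρ_θ. The other is the conditional expectation of a product of two independent sums of the first kind, one for each convolution half. The classes have bounded total intensity and bounded logarithmic derivatives. Taking conditional expectations proves (12).

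By (12), √p has a bounded second derivative in ℓ². Let ℓ be the score of C at θ_0. The usual expansion under quadratic mean differentiability gives

$$\log\frac{P_1[\mathbf C_n]}{P_0[\mathbf C_n]}=\frac1{\sqrt J}\sum_j\ell(C_{n,j})-\frac12\|\ell\|_2^2+o_P(1).\tag{13}$$

The L⁴ bound supplies the Lindeberg condition. In particular, the two laws of a single row are mutually contiguous.

Now define, with 0/0 = 0,

$$\mathcal I_L(h)=\sup_{v\in\mathcal C}\frac{\mathcal M_L(v)^2}{\mathcal V_L(v)}.$$

For ψ ∈ L²(ρ), let Π(ψ) be the compensated integral of ψ against the Poisson process that defines W.

**Lemma 9.** *There is a centered Y ∈ L⁴, linear in h, such that ℳ_L(v) = E[Yv(W_L)] for all L and v. For ψ ∈ L²(ρ),*

$$\mathcal I_L(h)\le N\big\|\mathbb E[Y-\Pi(\psi)\mid W_L]\big\|_2^2+\frac N{N-1}\|\psi\|_{L^2(\rho)}^2,\tag{14}$$

*where for N = 1 we take ψ = 0 and omit the last term. Moreover,*

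$$\limsup_{L\to\infty}\mathcal I_L(h)\le\mathcal I_\infty(h)<\infty,\qquad I_N(\sigma)=\min_{h_2}\mathcal I_\infty(1,h_2)>0.$$

*Proof.* By (12) and passage to the limit, |ℳ_1(v)| ≲ ‖v(W_1)‖_{4/3}. Thus ℳ_1 is represented by a centered variable ℓ_1(W_1) ∈ L⁴. The Mecke formula gives E[Π(ψ)v(W_L)] = ∫ψ D_Lv dρ. Hence

$$Y=\ell_1(W_1)+\Pi(s_h\mathbf 1_{x>1})$$

has the required property. Cauchy–Schwarz applied to

$$\mathcal M_L(v)=\mathbb E[(Y-\Pi(\psi))v(W_L)]+\int\psi\,D_Lv\,d\rho$$

proves (14).

For L = ∞, the operator D = D_∞ extends to a contraction from centered functions in L²(f) to L²(ρ). Its adjoint is D*ψ = E[Π(ψ) | W]. So ℳ_∞ and 𝒱_∞ are continuous on L²(f). Solve

$$u+(N-1)DD^*u=\mathbb E[Y\mid W],$$

and take ψ = (N−1)D*u. Both ℳ_∞(u)²/𝒱_∞(u) and the right side of (14) equal N·E[Yu(W)]. Thus (14) is an equality for this ψ at L = ∞.

Put Z = Y − Π(ψ) and φ_L(W_L) = E[Z | W_L]. Let φ_L^A be φ_L clipped at ±A. Since Pr[W_L ≠ W] → 0,

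$$\|\varphi_L^A(W_L)\|_2^2\le\mathbb E[Z\varphi_L^A(W_L)]\le\|\mathbb E[Z\mid W]\|_2\,\|\varphi_L^A(W_L)\|_2+o(1).$$

The variables φ_L(W_L) are uniformly square integrable. Letting A → ∞ and using (14) proves the limsup bound.

Finally, restrict the supremum defining ℐ_∞ to the span of v_1, …, v_q. By (8), this gives a positive definite quadratic form in h. Its minimum over h_2, at h_1 = 1, is I_{N,q}(σ), by the generalized least squares formula. Polynomials in e^{−w} are dense in L²(f), so these 2×2 forms increase to ℐ_∞ and their minima converge. ∎

## Appendix D. Decoupling the rows, and proofs of Theorem 3 and Corollary 4

Work in the L-truncated model with L < ∞. Let S be its total frequency and **k** ∈ ℕ_0^d its total class counts. Write 𝖨 for mutual information. The next proof reveals the profile in small increments, an idea also used by Guo et al. (2008) for Poisson channels.

**Lemma 10.** *For every ε > 0, one can choose δ and the classes so that 𝖨(**C**_1; **M** | **k**, S) ≤ ε for all large J, under both P_0 and P_1.*

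*Proof.* Let ℒ be a likelihood ratio and 𝒢 a σ-field. For any positive 𝒢-measurable A,

$$\mathbb E\Big[\mathcal L\log\frac{\mathcal L}{\mathbb E[\mathcal L\mid\mathcal G]}\Big]\le\mathbb E\Big[\mathcal L\log\frac{\mathcal L}A-\mathcal L+A\Big]\le\mathbb E\frac{(\mathcal L-A)^2}A.$$

Taking A = max(1+Z, 1/2), with Z any 𝒢-measurable variable, gives

$$\mathbb E\Big[\mathcal L\log\frac{\mathcal L}{\mathbb E[\mathcal L\mid\mathcal G]}\Big]\lesssim\mathbb E(\mathcal L-1-Z)^2+\mathbb EZ^4.\tag{15}$$

For a row of i.i.d. counters as in Lemma 8, adding a symbol of frequency x to a uniform bucket has likelihood ratio ℒ_x = J^{−1}∑_j r_x(C_j).

Use a superscript s for the small symbols, and let **M**' be the rest of the profile. Since S is a function of **C**_1, the chain rule and data processing give

$$\mathsf I(\mathbf C_1;\mathbf M\mid\mathbf k,S)\le\mathsf I(\mathbf C_1^s;\mathbf M^s\mid S^s)+\mathsf I(\mathbf C_1;\mathbf M'\mid\mathbf k).\tag{16}$$

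*The small symbols.* Split each M_y, for 2 ≤ y ≤ δb, into R i.i.d. Poisson pieces. Reveal the pieces in decreasing order of y. At the end, S^s determines M_1.

In each term of the chain rule, we may also reveal the buckets of the earlier pieces and subtract their contribution. The term is then at most ∑_{z≥1} Pr[piece = z] d_z. Here the reference row consists of the singletons and all later pieces. The quantity d_z is the relative entropy, conditional on the row total, of the reference row with z symbols of frequency y added, with respect to the reference row itself.

The reference counters satisfy Lemma 8 with Λ = (b/y)^σ. Apply (15) with 𝒢 generated by the row total, ℒ = ℒ_y and

$$Z=\frac1J\sum_j\frac{y(C_j-\mu)}{\tau^2}.$$

By (10) and independence,

$$d_1\lesssim J^{-1}\Lambda^{-4/3}+J^{-2}\Lambda^{-2}.$$

For fixed J and b, the elementary bound r_1 ≤ C/ρ_θ(1) gives d_z = O(z²), uniformly over pieces. So the terms with z ≥ 2 contribute O(1/R) in total. Letting R → ∞,

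$$\mathsf I(\mathbf C_1^s;\mathbf M^s\mid S^s)\lesssim\sum_{y\le\delta b}\rho_\theta(y)(y/b)^{4\sigma/3}\lesssim\delta^{\sigma/3}.$$

The constant does not depend on δ. Choose δ so that this bound is at most ε/2.

*The classes.* Let every interval of the partition have length at most η. Given **k**, the frequencies of the symbols in the classes can be generated independently. Apply the chain rule to these frequencies, revealing in each term the frequencies and buckets of all the other symbols in the classes.

Each term is then at most the information about one frequency x in the row of small symbols with x added to a uniform bucket. Fix x* in the same class. Apply (15) with ℒ = ℒ_x, with 𝒢 generated by the row, and with Z = ℒ_{x*} − 1. By (9), the term is O(η²/J + J^{−2}), with a constant depending on δ and L.

The expected number of terms is O(J). The last quantity in (16) is therefore O(η² + 1/J), and we choose η small. ∎

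**Lemma 11.** *In the L-truncated model, the laws of the whole sketch satisfy*

$$\liminf_{J\to\infty}\operatorname{Aff}(P_0,P_1)\ge\exp\{-\mathcal I_L(h)/8\}.$$

*Proof.* Fix ε and use the classes from Lemma 10. We pass to subsequences as needed, starting from one that attains the lower limit.

Let Q_i be the law under which (**k**, S) has its P_i-distribution and the rows are drawn independently from P_i(· | **k**, S). The relative entropy of the P_i-law of **C** with respect to its Q_i-law is at most N·𝖨(**C**_1; **M** | **k**, S) ≤ Nε. Their Hellinger and total variation distances are thus O(√ε). On arrays with common row total S,

$$Q_i[\mathbf k,\mathbf C]=P_i[\mathbf k,S]^{1-N}\prod_{n=1}^NP_i[\mathbf C_n]\,P_i[\mathbf k\mid\mathbf C_n].\tag{17}$$

*Step 1: local limits.* Put ξ_i(C) = E_i[κ | C], and

$$z=\frac{\mathbf k-J\mathbb E_0\kappa}{\sqrt J},\qquad z_0=\frac{S-J\mathbb E_0C}{b\sqrt J},\qquad\zeta_n=\frac1{\sqrt J}\sum_j\big(\xi_0(C_{n,j})-\mathbb E_0\kappa\big).$$

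These variables are tight under both laws, and all moments of (κ, C/b) are bounded. We may assume E Cov(κ | C) → Σ and Cov(κ, C/b) → Ω. By (12), the limits are the same under P_0 and P_1.

Let H(C) be the Hellinger distance between the two conditional laws of κ. By (12), E_0H(C)² ≲ 1/J. Since |κ| ≲ C/b, we have |ξ_1(C) − ξ_0(C)| ≲ H(C)C/b. It follows that J^{−1/2}∑_j(ξ_1 − ξ_0)(C_{n,j}) has bounded mean and vanishing variance. We may assume it converges in probability to a constant β, and that √J(E_1 − E_0)(κ, C/b) → β'.

Write φ_Σ and φ_Ω for the centered Gaussian densities. We claim that, uniformly in the lattice arguments,

$$\begin{aligned}J^{d/2}P_i[\mathbf k\mid\mathbf C_n]&=\phi_\Sigma(z-\zeta_n-i\beta)+o_P(1),\\ bJ^{(d+1)/2}P_i[\mathbf k,S]&=\phi_\Omega((z,z_0)-i\beta')+o(1),\end{aligned}\qquad i=0,1.\tag{18}$$

Lyapunov's theorem gives the corresponding weak limits, conditionally on the row in the first case. By Fourier inversion, it remains to dominate the characteristic functions.

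For the first line, let e_l be a unit vector. The ratio P_i[κ = e_l | C]/P_i[κ = 0 | C] equals ∑ρ_{θ_i}(x)r_x(C), where the sum runs over class l and r_x refers to the small symbols. Under the law of the small total, this ratio has mean bounded below and, by (9), bounded second moment. Also, P_i[κ = 0] is bounded below. The Paley–Zygmund inequality gives

$$\mathbb E_i\min\{P_i[\kappa=0\mid C],\,P_i[\kappa=e_l\mid C]\}\ge c.$$

By the law of large numbers, with probability tending to one, the conditional characteristic function of **k** has modulus at most exp(−cJ|t|²) on [−π,π]^d.

For the second line, the characteristic function of (κ, C) at (t, t_0) ∈ [−π,π]^{d+1} has modulus

$$\exp\Big\{-\sum_{x\le Lb}\rho_{\theta_i}(x)\big[1-\cos(t_0x+t_{l(x)})\big]\Big\},$$

where l(x) is the class of x and t_{l(x)} = 0 for small x. The small symbols contribute at least c·min(|bt_0|², |bt_0|^σ) to the sum. If L|bt_0| ≤ |t|_∞/2, the classes contribute at least c|t|². The sum is therefore at least c·min(r², r^σ), where r = |(t, bt_0)|.

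These bounds prove (18), and show that Σ and Ω are positive definite. By contiguity of single rows, (18) holds under either law.

*Step 2: removing the latent counts.* For a ∈ ℝ^d, let a_J be the integer part of a√J, and put

$$\mathcal R=\frac{Q_1[\mathbf k+a_J,\mathbf C]}{Q_0[\mathbf k,\mathbf C]}.$$

By (13), (17) and (18), log ℛ equals, up to a convergent constant and o_P(1),

$$\frac1{\sqrt J}\sum_{n,j}\ell(C_{n,j})-\sum_n(a-\beta)^{\!\top}\Sigma^{-1}(z-\zeta_n)+(N-1)\big((a,0)-\beta'\big)^{\!\top}\Omega^{-1}(z,z_0).$$

This holds under Q_0, and under Q_1 with **k** translated by −a_J.

The coefficient of z is an affine function of a with linear part

$$-\big[N\Sigma^{-1}-(N-1)(\Omega^{-1})_{\kappa\kappa}\big].$$

The block (Ω^{−1})_{κκ} is the inverse of the limiting residual covariance in the linear regression of κ on C/b. That covariance dominates Σ, so the bracket dominates Σ^{−1} and is invertible. Choose a so that the coefficient of z vanishes. Then log ℛ = T_J + o_P(1), where

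$$T_J=\text{constant}+\frac1{N\sqrt J}\sum_{n,j}u_J(C_{n,j}),$$

and u_J is a fixed linear combination of ℓ, the coordinates of ξ_0, and C/b, centered under P_0.

Translating **k** does not change the law of **C**. The affinity of the two joint laws equals both E_0ℛ^{1/2} and E_1ℛ^{−1/2}. Hence, for any A > 0, the laws of **C** satisfy

$$\operatorname{Aff}(Q_0,Q_1)\ge\tfrac12\mathbb E_{Q_0}[e^{T_J/2}\wedge A]+\tfrac12\mathbb E_{Q_1}[e^{-T_J/2}\wedge A]-o(1).\tag{19}$$

Replacing Q_i by P_i throughout (19) costs O((1+A)√ε), with a constant depending only on N.

*Step 3: the law of T_J.* Let g be the mass function of C under P_0. By the Mecke formula,

$$u_Jg=\sum_{x\le Lb}\chi_J(x)\rho_{\theta_0}(x)\,[g(\cdot-x)-g],\qquad|\chi_J(x)|\lesssim1+|\log(x/b)|.$$

By (11), both ‖∇g‖_{ℓ¹} and ‖∇(u_Jg)‖_{ℓ¹} are O(1/b). Thus w ↦ b·g(⌊bw⌋) and w ↦ b·(u_Jg)(⌊bw⌋) have uniformly bounded variation. By Helly's theorem, they converge almost everywhere along a subsequence. The first converges to the density of W_L.

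So u_J(⌊bw⌋) converges almost everywhere where that density is positive. Since ‖u_J‖_4 ≲ 1, we can choose v ∈ 𝒞 making limsup ‖u_J(C) − v(C/b)‖_2 arbitrarily small.

Replacing u_J by v(·/b), centered under P_0, changes each row's contribution to T_J by a variable of small variance under P_0. By contiguity of single rows, the change is also small in probability under P_1.

After this replacement, Lemma 7 gives Gaussian limits p_0 and p_1. They have common variance 𝒱_L(v), and their means differ by ℳ_L(v). Their affinity is at least exp(−ℐ_L(h)/8). Now

$$(e^{w/2}\wedge A)p_0(w)+(e^{-w/2}\wedge A)p_1(w)\ge\min\{2\sqrt{p_0p_1},\,Ap_0,\,Ap_1\}(w).$$

On the set where Ap_0 < 2√(p_0p_1), we have √(p_0p_1) < 2p_1/A, and symmetrically with the indices exchanged. So half the integral of the right side is at least Aff(p_0,p_1) − 4/A. From (19),

$$\liminf\operatorname{Aff}(P_0,P_1)\ge e^{-\mathcal I_L(h)/8}-4/A-O((1+A)\sqrt\varepsilon).$$

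Let ε → 0 and then A → ∞. ∎

*Proof of Theorem 3.* Lemma 9 gives 0 < I_N < ∞.

The non-heavy symbols of frequency above Lb, with their buckets, form a Poisson process independent of the truncated sketch. By (7), its two laws have affinity at least

$$\exp\Big\{-\frac J2\sum_{x>Lb}\Big(\sqrt{\rho_{\theta_1}(x)}-\sqrt{\rho_{\theta_0}(x)}\Big)^2\Big\}\ge1-O(L^{-\sigma/2}).$$

Combine this with Lemma 11, let L → ∞ using Lemma 9, and apply Lemma 6. Whenever m/(J^{1/σ}b) → u ∈ (0,∞), the laws of the sketch satisfy

$$\liminf\operatorname{Aff}\big(P_0(\cdot\mid S=m),P_1(\cdot\mid S=m)\big)\ge e^{-\mathcal I_\infty(h)/8}.$$

Take h_1 = t, and choose h_2 so that ℐ_∞(h) = t²I_N. In Proposition 1, pair b with b·exp(h_2/√J). This multiplies U by the deterministic factor exp(O(log J/√J)), so the paired mixing laws have the same total variation limit. Joint concavity of the affinity and Fatou's lemma give

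$$\liminf\operatorname{Aff}\big(\Pr\nolimits_\sigma,\Pr\nolimits_{\sigma+t/\sqrt J}\big)\ge e^{-t^2I_N/8}.\tag{20}$$

Let ℒ_J(t) be the likelihood ratio in the theorem, and put

$$T_{J,q}=tI_{N,q}\sqrt J(\hat\sigma_q-\sigma)-t^2I_{N,q}/2.$$

If T is T_{J,q} clipped at ±A, then

$$\mathbb E_\sigma\big(\mathcal L_J(t)^{1/2}e^{-T/4}-e^{T/4}\big)^2=\mathbb E_{\sigma+t/\sqrt J}\,e^{-T/2}+\mathbb E_\sigma e^{T/2}-2\operatorname{Aff}\big(\Pr\nolimits_\sigma,\Pr\nolimits_{\sigma+t/\sqrt J}\big).$$

Let J → ∞ and then A → ∞. By Proposition 2 and (20), the upper limit is at most

$$2e^{-t^2I_{N,q}/8}-2e^{-t^2I_N/8},$$

which vanishes as q → ∞. The limiting laws of T_{J,q} form a tight family. Hence log ℒ_J(t) − T_{J,q} → 0 in probability, as J → ∞ and then q → ∞.

Define Δ_J = log ℒ_J(1) + I_N/2. The case t = 1 gives the last assertion of the theorem and the limit law of Δ_J. The expansion for general t follows. ∎

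*Proof of Corollary 4.* Let σ' be a draw from the posterior, conditionally independent of σ given **C**. By Proposition 2, √J(σ̂_2 − σ) is tight under the joint law. The variable √J(σ̂_2 − σ') has the same law. So the expected posterior mass outside σ ± A/√J vanishes as J → ∞ and then A → ∞.

Fix an interior σ at which the prior density is positive. The variables ℒ_J(t) have mean one, as do their weak limits, so they are uniformly integrable. Theorem 3 and dominated convergence in t give, for all finite A and A',

$$\mathbb E_\sigma\Big[\mathbf 1_{|\Delta_J|\le A'}\int_{-A}^A\big|\mathcal L_J(t)-e^{t\Delta_J-t^2I_N/2}\big|\,dt\Big]\to0.$$

The prior density is asymptotically constant on σ ± A/√J. The posterior and the stated Gaussian law, both conditioned on this interval, therefore merge in total variation. Integrate over σ and let A → ∞. ∎

## Appendix E. Proof of Theorem 5

Here constants depend only on σ. Related extrapolation and duality arguments appear in work on unseen species (Orlitsky et al., 2016; Polyanskiy and Wu, 2019).

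*Lower bound.* Let k ≥ 1 be an integer and T = k^{1/σ}. For F holomorphic on Re t > 0, let λ_j(F) be the coefficient of ζ^j in

$$\frac1{1-\zeta}F\Big(\frac T{1-\zeta}\Big).$$

For j ≥ 1,

$$a_j:=\lambda_j(t^\sigma)=k\frac{(1+\sigma)_{(j)}}{j!}\asymp kj^\sigma,\qquad\frac{\lambda_j(t^\sigma\log t)}{a_j}=\log T+\sum_{l=1}^j\frac1{l+\sigma}.$$

Set λ = λ_{2k}/a_{2k} − λ_k/a_k, and define v ∈ 𝒞 by v(w) = λ(e^{t^σ−tw}). For h = (1,h_2), equation (8) gives

$$|\mathcal M_\infty(v)|=\sum_{l=k+1}^{2k}\frac1{l+\sigma}\ge\frac13,$$

whatever h_2 is. Cauchy's estimate on |ζ| = 1/2 gives sup|v| ≲ e^{4k}.

The generating function of the Laguerre polynomials gives λ_j(e^{−tx} − 1) = e^{−Tx}L_j(Tx) − 1. For y ≥ 0, we use the classical facts

$$|L_j(y)|\le e^{y/2},\qquad|L_j^{(1)}(y)|\le(j+1)e^{y/2},\qquad(e^{-y}L_j(y))'=-e^{-y}L_j^{(1)}(y).$$

They imply |D_∞v(x)| ≲ k^{−1−σ}min(1, kTx). Therefore

$$\mathcal V_\infty(v)\lesssim k^{-2-2\sigma}(kT)^\sigma+\frac{e^{8k}}N=k^{-1-\sigma}+\frac{e^{8k}}N.$$

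Take k = max(1, ⌊(log N)/10⌋). Lemma 9 gives I_N ≳ k^{1+σ}.

*Upper bound.* Since I_1 < ∞, assume N ≥ 2. For an integer k ≥ 1 and Re z > 0, put

$$B(z)=\Big(\frac z{z+1/k}\Big)^k,\qquad A(z)=1-B(z)\Big(\frac z{1+z}\Big)^2,\qquad F(z)=z^\sigma(\log z)A(z).$$

Direct calculation gives

$$|B|\le1,\qquad|1-B|\le|z|^{-1},\qquad|B'|\le|z|^{-2},\qquad|B''|\le|z|^{-4}+2|z|^{-3}.$$

Hence |A^{(j)}(z)| ≲ |z|^{−j}min(1, |z|^{−1}) for j = 0, 1, 2, uniformly in k. It follows that

$$|F''(z)|\lesssim|z|^{\sigma-2}\big(1+|\log|z||\big)\min(1,|z|^{-1}).$$

Define ψ_0 by requiring that −F'' be the Laplace transform of x²ψ_0(x)ρ(dx). Inverting along Re z = 1/x gives

$$|\psi_0(x)|\lesssim\min(1,x)(1+|\log x|).$$

Moreover, F(z) = ∫(1 − e^{−zx})ψ_0(x)ρ(dx). Indeed, the difference is affine, vanishes at zero, and is o(z) as z → +∞.

Put T = k^{1/σ} and ε = 1/(kT). In (14), take ψ(x) = ψ_0(x/ε) and h = (1, σ^{−1}log ε). By scaling,

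$$\int(\psi^2+\psi^4)\,d\rho\lesssim\varepsilon^{-\sigma}=k^{1+\sigma}.\tag{21}$$

Let η(W) = E[Y − Π(ψ) | W]. By (21) and the linearity of Y in h, ‖η(W)‖_4 ≲ k. By (8) and analytic continuation, for Re t ≥ 0,

$$\mathbb E[\eta(W)e^{-tW}]=-e^{-t^\sigma}\,t^\sigma\log(\varepsilon t)\,\big(1-A(\varepsilon t)\big).$$

For t = iy, the last factor has modulus at most 2^{−k/2} when |y| ≤ T, and at most one everywhere. The first factor has modulus exp(−cos(πσ/2)|y|^σ). Since T^σ = k, Fourier inversion gives |ηf| ≲ e^{−2ck} almost everywhere, for some c > 0.

Where f ≥ e^{−ck}, we thus have |η| ≲ e^{−ck}. The remaining set has probability

$$\Pr[f(W)<e^{-ck}]\le e^{-ck/2}+\Pr[W>e^{ck/2}]\lesssim e^{-\sigma ck/2}.$$

Cauchy–Schwarz and the L⁴ bound now give ‖η(W)‖_2² ≲ e^{−c'k} for some c' > 0. By Lemma 9 and (21),

$$I_N\lesssim Ne^{-c'k}+k^{1+\sigma}.$$

Take k = ⌈log(2N)/c'⌉. ∎
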